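# Detectability of a Learning Rival in Infinite-Horizon Inventory Competition

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider two firms that compete through stockout-based substitution, each replenishing up to a sample quantile of its own past total demands. Such firms are known to reach equilibrium even if neither knows that the other exists. We ask whether a firm that receives part of its rival's unmet demand can ever find out, that is, whether its own data let it reject the hypothesis that its demands are iid. Our main contribution is a complete answer for positive joint demand densities with a Lipschitz logarithm. If customers switch in both directions, a distribution-free test of any level rejects with probability one. If they switch only toward the firm, the same test succeeds unless the demand distribution satisfies a convolution identity. When the identity holds, the law of the firm's entire record is absolutely continuous with respect to an iid law, so the power of every test vanishes with its level. For independent first-choice demands, the identity says exactly that the rival's demand is exponential beyond its equilibrium inventory level. When detection is possible, the time needed at level ε is polynomial in 1/ε if the geometric mean of the absolute best response slopes is below 1/2, and polylogarithmic if it is above 1/2.**

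## I. INTRODUCTION

Equilibria among newsvendors selling substitutable products are well understood [1], [2], [3], [4]. Zeinalzadeh, Alptekinoğlu, and Arslan [5] showed that two firms converge to equilibrium when each orders up to a sample quantile of its own total demands. They emphasized that the firms can do so without knowing that they compete. Other learning rules for competing firms are studied in [6], [7].

In this paper we ask whether this ignorance can last. A firm using the rule of [5] treats its demands as iid. This is false, because the overflow it receives depends on what its rival has learned so far. The error, however, fades as the rival converges, and the firm never sees the rival's inventory.

We prove a dichotomy for positive log-Lipschitz demand densities. Either one explicit rank test rejects the iid hypothesis almost surely at every level, or no family of tests does. The second case occurs exactly when substitution is one-way and a memoryless identity holds. For example, with independent exponential demands a rival that only sends customers stays hidden forever, whereas any reverse substitution, however small, makes it detectable. We also give upper and lower bounds on the detection time, except at one critical strength of interaction.

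The closest work addresses different questions. Cooper, Homem-de-Mello, and Kleywegt [8] study the limiting decisions of competing sellers who fit monopoly models. Cho and Kasa [9] study learners who test and replace their models. The sequential tests of [10], [11] concern alternatives that differ persistently from the null hypothesis, while our alternative converges to a member of the null. We know of no earlier characterization of when a learning rival is detectable.

Several of our tools are classical. The test combines betting on sequential ranks [12], [13] with the method of mixtures [14]. Its analysis adapts Bahadur's representation [15] and quadratic strong laws for stochastic approximation [16]. The threshold 1/2 is familiar from urn models [17], and we claim no novelty for the convergence rates used along the way. The hidden case is a relative of Burke's output theorem [18] and of the fact that $B_t-\int_0^tB_s\,ds/s$ is a Brownian motion whenever $B$ is one [19]. Like Reich's proof of Burke's theorem [20], our proof reverses time.

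Our notation is as follows:

| Symbol | Meaning |
|---|---|
| $F_X$, $f_X$, $\mathcal L(X)$ | cdf, pdf, and law of $X$ |
| $X_{k:t}$ | $k$-th smallest of $X_1,\dots,X_t$ |
| $I\{\cdot\}$, $(\cdot)^+$ | indicator, positive part |
| $\mathbb R_+$, $\mathbb R_{++}$ | nonnegative reals, positive reals |
| $\ll$, $d_{TV}$ | absolute continuity, total variation distance |
| $O^*(t^a)$ | $O(t^{a'})$ for every $a'>a$ |

## II. MODELS

### A. An Inventory Competition Model with Learning

We use the model of [5]. There are two firms, and $j$ denotes the rival of firm $i$. In period $t$, firm $i$ stocks $y_{i,t}$ units and has first-choice demand $d_{i,t}$. A fraction $\alpha_i$ of its unmet first-choice demand moves to firm $j$. Its total demand is therefore

$$\bar d_{i,t}:=d_{i,t}+\alpha_j(d_{j,t}-y_{j,t})^+. \tag{1}$$

Leftover stock is carried forward. Firm $i$, whose critical fractile is $\gamma_i$, uses the rule

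$$q_{i,t+1}:=\bar d_{i,\lceil\gamma_it\rceil:t},\qquad y_{i,t+1}:=\max\{(y_{i,t}-\bar d_{i,t})^+,\ q_{i,t+1}\}. \tag{2}$$

The initial levels $q_{i,1}:=y_{i,1}\ge0$ are constants. Every pair of fractiles in $(0,1)^2$ arises from admissible costs, so we take the fractiles as primitives.

*Assumption 1:*

1) $\gamma_1,\gamma_2\in(0,1)$, $\alpha_1\in[0,1)$, and $\alpha_2\in(0,1)$.
2) The vectors $d_t=(d_{1,t},d_{2,t})$ are iid copies of a vector $(d_1,d_2)$ in $\mathbb R_+^2$ whose pdf $f$ is positive on $\mathbb R_{++}^2$.
3) $f$ and $f_{d_2}$ are locally Lipschitz on $\mathbb R_+^2$ and $\mathbb R_+$, respectively.

We take the viewpoint of firm 1, and $\alpha_2>0$ excludes the case in which its demands really are iid. Our impossibility results also use the following condition, which implies part 3).

*Assumption 2:* $\log f$ is Lipschitz on $\mathbb R_{++}^2$.

### B. A Detection Model

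Write $Y_t:=\bar d_{1,t}$, and let $\mathbf P$ be the law of $(Y_t)_{t\ge1}$. Firm 1's orders, sales, and profits are functions of this record.

A *test* is a stopping time $\tau$ of the record, at which the firm rejects the iid hypothesis. It has *level* $\varepsilon$ if it stops with probability at most $\varepsilon$ under every iid law with a continuous cdf.

We call the rival *detectable* if, for each $\varepsilon\in(0,1)$, some test of level $\varepsilon$ stops $\mathbf P$-almost surely. We call it *hidden* if $\mathbf P$ is absolutely continuous with respect to an iid law with a continuous cdf. For a hidden rival, the supremum of $\mathbf P[\tau<\infty]$ over tests of level $\varepsilon$ tends to zero with $\varepsilon$. This includes tests designed with full knowledge of the model.

## III. EQUILIBRIUM AND CONVERGENCE

This section collects what we need from earlier work. Let

$$F_i(\xi,y):=P[d_i+\alpha_j(d_j-y)^+\le\xi].$$

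*Proposition 1 ([3]; [5, Proposition 1 and Theorem 1]):* Under Assumption 1, the equations

$$F_i(\tilde y_i,\tilde y_j)=\gamma_i,\qquad i=1,2, \tag{3}$$

have a unique solution $\tilde y\in\mathbb R_{++}^2$, and the levels $y_t$ in (2) converge to $\tilde y$ almost surely.

Differentiation gives

$$\partial_yF_1=\int_0^\xi f\Big(x,\,y+\frac{\xi-x}{\alpha_2}\Big)dx,\qquad \partial_\xi F_1=\int_0^yf(\xi,v)\,dv+\frac{\partial_yF_1}{\alpha_2}. \tag{4}$$

Symmetric formulas hold for $F_2$ if $\alpha_1>0$, and $F_2(\xi,y)=F_{d_2}(\xi)$ if $\alpha_1=0$. Thus each $F_i$ has a locally Lipschitz gradient on $\mathbb R^2_{++}$. With derivatives evaluated at $(\tilde y_i,\tilde y_j)$, define

$$\phi_i:=\partial_\xi F_i>0,\qquad b_i:=\partial_yF_i/\phi_i,\qquad\rho:=\sqrt{b_1b_2}. \tag{5}$$

The slope of firm $i$'s best response is $-b_i$. By (4), $0\le b_i\le\alpha_j$ and $b_1>0$. Hence $\rho\le\sqrt{\alpha_1\alpha_2}<1$, and $\rho>0$ if and only if $\alpha_1>0$.

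Let $p$ be the pdf of $d_1+\alpha_2(d_2-\tilde y_2)^+$, and let $\mathbf Q$ be the iid law with marginal $p$. This would be the law of the record if the rival always stocked $\tilde y_2$.

## IV. DETECTING A RIVAL FROM TOTAL DEMAND OBSERVATIONS

We first construct the test. For $u\in(0,1)$, let $k_t:=\lceil u(t-1)\rceil$, $\eta_1:=0$, and

$$\eta_t:=I\{Y_t>Y_{k_t:t-1}\}-(1-k_t/t),\qquad t\ge2. \tag{6}$$

For $u=\gamma_1$, the indicator in (6) equals firm 1's stockout indicator in every period in which it places an order. For $a\in\{1,2\}$, define

$$A_{a,t}:=t^{-a}\sum_{k<t}k^{a-1}\eta_k,\qquad S_{a,T}:=\sum_{t\le T}A_{a,t}\eta_t,\qquad V_{a,T}:=\sum_{t\le T}A_{a,t}^2. \tag{7}$$

We add a superscript $u$ when needed. Let $u$ range over $\gamma_1$ and the rationals in $(0,1)$, and fix positive weights $\mu_{u,a}$ with sum one. Set

$$\mathcal E_T:=\sum_{u,a}\frac{\mu_{u,a}}{\sqrt{1+V^u_{a,T}}}\exp\left(\frac{2(S^u_{a,T})^2}{1+V^u_{a,T}}\right),\qquad\tau_\varepsilon:=\inf\{T:\mathcal E_T\ge1/\varepsilon\}. \tag{8}$$

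This test has level $\varepsilon$. Under a continuous iid law, the sequential ranks are independent and uniform [12]. So $\eta_t$ has mean zero given the earlier ranks, and its range has length one. By Hoeffding's lemma, $\exp(2sS_{a,T}-s^2V_{a,T}/2)$ is a supermartingale in the rank filtration for each real $s$. Averaging over a standard normal $s$ and over $(u,a)$ gives $\mathcal E_T$, and Ville's inequality applies.

We next describe the exceptional distributions. Suppose $\alpha_1=0$. Let $\chi$ be exponential with rate $\lambda:=f_{d_2}(\tilde y_2)/(1-\gamma_2)$ and independent of $(d_1,d_2)$. The *memoryless identity* is

$$\mathcal L\big(d_1+\alpha_2(d_2-\tilde y_2)\ \big|\ d_2>\tilde y_2\big)=\mathcal L\big(d_1+\alpha_2\chi\ \big|\ d_2\le\tilde y_2\big). \tag{9}$$

The following theorem, proved in Appendices B and C, is our main result.

*Theorem 1:* Suppose that Assumption 1 holds.

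1) If $\alpha_1>0$, then $\tau_\varepsilon<\infty$ almost surely for every $\varepsilon$. The two terms of (8) with $u=\gamma_1$ suffice.
2) If $\alpha_1=0$ and (9) fails, then $\tau_\varepsilon<\infty$ almost surely for every $\varepsilon$.
3) If $\alpha_1=0$, (9) holds, and Assumption 2 holds, then $\mathbf P\ll\mathbf Q$ and
$$\lim_{n\to\infty}d_{TV}\big(\mathcal L(Y_n,Y_{n+1},\dots),\ \mathbf Q\big)=0.$$

Under both assumptions, therefore, (8) detects every rival that is detectable at all.

When $d_1$ and $d_2$ are independent, the Laplace transform of $d_1$ cancels from (9). The identity then says that the overshoot $d_2-\tilde y_2$, given $d_2>\tilde y_2$, is exponential. Its rate is automatically $\lambda$, since $f_{d_2}$ is continuous.

*Corollary 1:* Suppose that Assumptions 1 and 2 hold and that $d_1,d_2$ are independent. The rival is hidden if $\alpha_1=0$ and $\mathcal L(d_2-\tilde y_2\mid d_2>\tilde y_2)$ is exponential. In all other cases it is detectable.

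The hidden case comes from a cancellation. A rival with an unusually high sample quantile sends less overflow for any given demand. Its quantile is high, however, because its demands have been unusually high. The identity (9) says that these two effects cancel to first order at every value of $Y_t$.

The next two results are proved in Appendix D.

*Theorem 2:* Suppose that Assumptions 1 and 2 hold and that the rival is detectable. Let $\tau'_\varepsilon$ be any family of tests of level $\varepsilon$, and let $\varepsilon\to0$.

1) If $\rho<1/2$, there are constants $0<k\le k'<\infty$, independent of the family, with the following properties. Almost surely, $\tau_\varepsilon\le\varepsilon^{-k'}$ for all small $\varepsilon$. Moreover, $\mathbf P[\tau'_\varepsilon\le\varepsilon^{-k}]\to0$.
2) If $\rho>1/2$, put $n_\varepsilon:=(\log(1/\varepsilon))^{1/(2\rho-1)}$. Then $\tau_\varepsilon=O(n_\varepsilon)$ almost surely, and $\mathbf P[\tau'_\varepsilon\le T_\varepsilon]\to0$ for all deterministic $T_\varepsilon=o(n_\varepsilon)$.

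The same statistics measure the strength of the interaction.

*Proposition 2:* Suppose that Assumption 1 holds, and take $u=\gamma_1$. Almost surely,

$$\frac{4(S_{1,T}-2S_{2,T})}{3(V_{1,T}-V_{2,T})}\to\rho^2\quad\text{if }\rho<\tfrac12,\qquad\frac{V_{2,T}}{V_{1,T}}\to\frac{\rho^2}{(1+\rho)^2}\quad\text{if }\rho>\tfrac12. \tag{10}$$

### A. An Illustrative Example

Let $d_1,d_2$ be independent unit exponentials, and let $\alpha_2=1/2$. If $\alpha_1=0$, the rival is hidden for all critical fractiles.

Now take $\alpha_1=1/2$ and $\gamma_1=\gamma_2=3/8$. Then

$$F_i(\xi,y)=1-e^{-\xi}-e^{-y}(e^{-\xi}-e^{-2\xi}),\qquad\tilde y_i=\log2,\qquad\rho=1/4.$$

Claim 2 and the equations (21) below give

$$\frac{(S_{1,T},S_{2,T},V_{1,T},V_{2,T})}{\log T}\to\Big(\frac1{384},\,-\frac{61}{24192},\,\frac{23}{96},\,\frac{1387}{18144}\Big).$$

The first ratio in (10) tends to $1/16$, as it should. The larger of the two terms of (8) with $u=\gamma_1$ grows like a power of $T$ with exponent about $1.7\times10^{-4}$. These terms detect the rival with certainty, but far too slowly for practical use.

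## V. CONCLUSIONS

We asked whether a firm that learns by sample quantiles can discover that its iid demand model is wrong. For log-Lipschitz densities it can, except under one-way substitution with the memoryless identity. With independent demands, the exception characterizes exponential tails. When $\rho<1/2$, even a detectable rival escapes every test of level $\varepsilon$ for a number of periods polynomial in $1/\varepsilon$, with probability tending to one.

We have not determined the best exponent in Theorem 2, part 1), or the detection time at $\rho=1/2$. We also do not know how far Assumption 2 can be weakened.

## APPENDIX A: FLUCTUATIONS OF THE LEARNING PROCESS

Let $\mathcal F_t$ be generated by the first-choice demands of periods $1,\dots,t$. Constants in almost sure bounds may depend on the sample path. We use three standard facts about a martingale $M$ with increments bounded by one and predictable variation $\langle M\rangle$.

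- (M1) $P[|M_t|\ge x,\ \langle M\rangle_t\le v]\le2\exp(-x^2/(2x+2v))$; see [21].
- (M2) $M_t=O^*(t^{1/2})$ almost surely.
- (M3) For predictable $h_k$, $\sum_{k\le t}h_k(M_k-M_{k-1})=o(\sum_{k\le t}h_k^2)+O(1)$ almost surely.

In this appendix $u=\gamma_1$. Put $z_{i,t}:=q_{i,t}-\tilde y_i$ and $e_{i,t}:=y_{i,t}-\tilde y_i$. By Proposition 1 and (M2), the empirical cdf of firm $i$'s total demands converges to $F_i(\cdot,\tilde y_j)$. Hence both $z_t$ and $e_t$ tend to zero.

Let $\ell_t:=\lceil\log^2t\rceil$. By the Borel–Cantelli lemma, for all large $t$ one of the preceding $\ell_t$ periods has $d_{i,s}>\tilde y_i+1$, which empties the stock. Since $y_{i,s+1}\le\max\{y_{i,s},q_{i,s+1}\}$, we eventually have

$$z_{i,t}\le e_{i,t}\le\max_{t-\ell_t\le s\le t}z_{i,s}. \tag{11}$$

For $i=1,2$, let $w_{i,t}$ be $I\{\bar d_{i,t}>\tilde y_i\}$ minus its conditional mean given $\mathcal F_{t-1}$. Let $w_{0,t}:=\eta_t-E[\eta_t\mid\mathcal F_{t-1}]$. Define

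$$\zeta_{i,t+1}:=\frac1t\sum_{k\le t}\Big(\frac{w_{i,k}}{\phi_i}-b_ie_{j,k}\Big). \tag{12}$$

*Claim 1:* Almost surely, both of the following hold.

1) $z_t=O^*(t^{-\min\{1/2,\,1-\rho\}})$.
2) If $z_t=O^*(t^{-\delta})$ for some $\delta\in(0,1/2]$, then, with $\theta:=\min\{(1+\delta)/2,\,2\delta\}$,

$$|z_{i,t}-\zeta_{i,t}|+|e_{i,t}-\zeta_{i,t}|=O^*(t^{-\theta}), \tag{13}$$

$$t(\zeta_{i,t+1}-\zeta_{i,t})=-\zeta_{i,t}-b_i\zeta_{j,t}+w_{i,t}/\phi_i+O^*(t^{-\theta}), \tag{14}$$

$$\eta_t=w_{0,t}-\phi_1(\zeta_{1,t}+b_1\zeta_{2,t})+O^*(t^{-\theta}). \tag{15}$$

*Proof:* Let $M_t(\xi):=\sum_{k\le t}(I\{\bar d_{i,k}\le\xi\}-F_i(\xi,y_{j,k}))$. Since $y_{j,k}\to\tilde y_j$, uniformly for $\xi,\xi'$ in a fixed neighborhood of $\tilde y_i$,

$$\sum_{k\le t}|F_i(\xi,y_{j,k})-F_i(\xi',y_{j,k})|=O(1+t|\xi-\xi'|).$$

Fix $\iota>0$. At each point $\xi=\tilde y_i+m/t$ of this neighborhood, with $m$ an integer, apply (M1) to $M_t(\xi)-M_t(\tilde y_i)$ with $x=t^\iota\sqrt{1+|m|}$ and $v=t^\iota(1+|m|)$. The bounds $2e^{-t^\iota/4}$ are summable over $m$ and $t$. Both sums defining $M_t$ are monotone in $\xi$, so we can interpolate between grid points. This gives, uniformly in the neighborhood,

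$$|M_t(\xi)-M_t(\tilde y_i)|\le O^*(1)\big(1+\sqrt{t|\xi-\tilde y_i|}\big).$$

There are almost surely no ties, so exactly $\lceil\gamma_it\rceil$ of the first $t$ total demands are at most $q_{i,t+1}$. Also $M_t(\tilde y_i)=-\sum_{k\le t}w_{i,k}$. Taking $\xi=q_{i,t+1}$ and expanding $F_i$ at the equilibrium yields

$$t|z_{i,t+1}-\zeta_{i,t+1}|\le O^*(1)\big(1+\sqrt{t|z_{i,t+1}|}\big)+O\Big(tz_{i,t+1}^2+\sum_{k\le t}e_{j,k}^2\Big). \tag{16}$$

For part 1), fix $0<\delta<\min\{1/2,1-\rho\}$ and $\beta\in(\rho,1-\delta)$. Since $b_1b_2<\beta^2$, there are $\omega_1,\omega_2>0$ with $b_i\omega_j<\beta\omega_i$ for both $i$. By (12), (16), (M2), and $z_t,e_t\to0$, for large $t$,

$$\frac{|z_{i,t+1}|}{\omega_i}\le\frac\beta t\sum_{k\le t}\frac{|e_{j,k}|}{\omega_j}+t^{-\delta}.$$

Let $R_t:=\max_{i,\,s\le t}s^\delta|z_{i,s}|/\omega_i$. By (11),

$$(t+1)^\delta|z_{i,t+1}|/\omega_i\le\Big(\frac{\beta}{1-\delta}+o(1)\Big)R_t+O(1).$$

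As $\beta<1-\delta$, the sequence $R_t$ is bounded.

For part 2), (11) gives $e_t=O^*(t^{-\delta})$. Then (16) gives $z_t-\zeta_t=O^*(t^{-\theta})$. By (12),

$$t(\zeta_{i,t+1}-\zeta_{i,t})=-\zeta_{i,t}-b_ie_{j,t}+w_{i,t}/\phi_i=O(1).$$

So $\zeta$ varies by $O(\ell_t/t)$ over the periods in (11). This proves (13), and (14) follows. Finally, (15) follows by expanding $E[\eta_t\mid\mathcal F_{t-1}]=k_t/t-F_1(q_{1,t},y_{2,t})$. □

Call a sample path *regular* if $z_t=O^*(t^{-1/2})$. For $t\ge2$, define the predictable vector $X_t:=(Z_t,U_t,A_{1,t},A_{2,t})^\top$, where

$$Z_t:=\phi_1\zeta_{1,t},\qquad U_t:=-\phi_1(\zeta_{1,t}+b_1\zeta_{2,t}).$$

Put $G_T:=\sum_{t=2}^TX_tX_t^\top$ and $\Lambda_T:=\log T+\operatorname{tr}G_T$. Let $I_i:=I\{d_i+\alpha_j(d_j-\tilde y_j)^+>\tilde y_i\}$ and $\nu:=\phi_1b_1/\phi_2$. Let $\Sigma$ be the covariance matrix of $(I_1,\,-I_1-\nu I_2,\,I_1,\,I_1)$, and let

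$$K:=\begin{pmatrix}1/2&1&0&0\\ \rho^2-1&-3/2&0&0\\0&1&-1/2&0\\0&1&0&-3/2\end{pmatrix}.$$

The eigenvalues of $K$ are $-1/2\pm\rho$, $-1/2$, and $-3/2$.

*Claim 2:* On almost every regular path, the following hold.

1) $S_{a,T}=\sum_{t=2}^TU_tA_{a,t}+o(\Lambda_T)$.
2) Along some subsequence, $(G_T,\log T)/\Lambda_T$ tends to a pair $(G,c)$ with $G$ positive semidefinite, $c\ge0$, $\operatorname{tr}G+c=1$, and
$$KG+GK^\top+c\Sigma=0. \tag{17}$$
3) If $\rho<1/2$, then $G_T/\log T$ tends to the unique solution of (17) with $c=1$.

*Proof:* On a regular path, Claim 1 holds with $\theta=3/4$. By (13), (15), (M2), and summation by parts, $X_t=O^*(t^{-1/2})$. From (7), $t(A_{a,t+1}-A_{a,t})=-aA_{a,t}+\eta_t+O(1/t)$. Together with (14) and (15), this gives

$$t(X_{t+1}-X_t)=KX_t-\tfrac12X_t+W_t+O^*(t^{-3/4}),$$

where $W_t:=(w_{1,t},\,-w_{1,t}-\nu w_{2,t},\,w_{0,t},\,w_{0,t})^\top$. The conditional covariance of $W_t$ tends to $\Sigma$, because $q_t,y_t\to\tilde y$ and demand has a density. Now

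$$\begin{aligned}tX_{t+1}X_{t+1}^\top-(t-1)X_tX_t^\top={}&KX_tX_t^\top+X_tX_t^\top K^\top+W_tW_t^\top/t\\&+W_tX_t^\top+X_tW_t^\top+O^*(t^{-5/4}).\end{aligned}$$

Summing and applying (M3), we obtain

$$TX_{T+1}X_{T+1}^\top=KG_T+G_TK^\top+\Sigma\log T+o(\Lambda_T). \tag{18}$$

Part 1) follows from (15) and (M3).

For part 2), note that $\Lambda_T=O^*(1)$. If $T|X_{T+1}|^2\ge\iota\Lambda_T$ for some $\iota>0$ and all large $T$, then $\Lambda_{T+1}\ge(1+\iota/T)\Lambda_T$, which is impossible. So the left side of (18) is $o(\Lambda_T)$ along a subsequence, and compactness gives (17).

For part 3), the map $\mathcal A:D\mapsto KD+DK^\top$ has only negative eigenvalues. Hence (17) with $c=1$ has a unique solution $G$. Also, in a suitable norm, $\|D+\mathcal AD/T\|\le(1-\iota/T)\|D\|$ for some $\iota>0$ and all large $T$. By (18), $D_T:=G_T-G\log T$ satisfies

$$D_{T+1}=D_T+\mathcal AD_T/T+o(\log T+\|D_T\|)/T.$$

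Thus $\|D_{T+1}\|\le(1-\iota/(2T))\|D_T\|+o(\log T)/T$, which gives $D_T=o(\log T)$. □

## APPENDIX B: PROOF OF THEOREM 1, PARTS 1) AND 2)

Write

$$\sigma^2:=\operatorname{Var}I_1,\qquad\kappa:=\nu\operatorname{Cov}(I_1,I_2),\qquad\psi:=\nu^2\operatorname{Var}I_2. \tag{19}$$

*Claim 3:* If the two terms of (8) with $u=\gamma_1$ stay bounded on an event of positive probability, then $\rho=0$ and $\kappa=\psi$.

*Proof:* Fix a path in that event on which the almost sure statements of Appendix A hold. Boundedness gives $S_{a,T}^2=O((1+V_{a,T})\log(2+V_{a,T}))$.

We first show that the path is regular. Let $N_t:=\sum_{k\le t}\eta_k$. For $t\ge2$,

$$\frac{N_t^2}t-\frac{N_{t-1}^2}{t-1}\le-A_{1,t}^2+2A_{1,t}\eta_t+\frac1t.$$

Hence, on every path,

$$N_T^2/T+V_{1,T}\le2S_{1,T}+\log T. \tag{20}$$

On our path $2S_{1,T}\le V_{1,T}+O(1)$, so $N_T=O^*(T^{1/2})$.

Suppose $z_t=O^*(t^{-\delta})$, and let $\delta':=\min\{1/2,2\delta\}$. By (14) and (15),

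$$\phi_1t(\zeta_{1,t+1}-\zeta_{1,t})=\eta_t+w_{1,t}-w_{0,t}+O^*(t^{-\theta}).$$

The partial sums of the right side are $O^*(t^{1-\delta'})$. Since $\zeta_{1,t}\to0$, summation by parts from $t$ to infinity gives $\zeta_{1,t}=O^*(t^{-\delta'})$. The same bound then holds for $e_{1,t}$ by (13), for $\zeta_{2,t}$ by (12), and for $z_t$ by (13). Starting from Claim 1, finitely many such steps reach $\delta=1/2$.

Now take $(G,c)$ from Claim 2. Denote the entries of $G$ by $\langle Z,U\rangle$ and so on, and put $s_a:=\langle U,A_a\rangle$ and $v_a:=\langle A_a,A_a\rangle$. The entries of (17) include

$$\begin{aligned}(2a-1)v_a&=2s_a+c\sigma^2,\\2\langle A_1,A_2\rangle&=s_1+s_2+c\sigma^2,\\(a-1)\langle Z,A_a\rangle&=s_a+\langle Z,U\rangle+c\sigma^2,\\ \langle Z,Z\rangle&=-2\langle Z,U\rangle-c\sigma^2,\\ \langle U,U\rangle-c(\sigma^2+\kappa)&=\langle Z,U\rangle+(1-\rho^2)\langle Z,Z\rangle,\\ \langle U,U\rangle-c(\sigma^2+\kappa)&=3s_2+(1-\rho^2)\langle Z,A_2\rangle,\\3\langle U,U\rangle+2(1-\rho^2)\langle Z,U\rangle&=c(\sigma^2+2\kappa+\psi).\end{aligned} \tag{21}$$

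The third and fourth lines give

$$\langle Z,U\rangle=-c\sigma^2-s_1,\qquad\langle Z,A_2\rangle=s_2-s_1,\qquad\langle Z,Z\rangle=c\sigma^2+2s_1.$$

Comparing the fifth and sixth lines, we find that every symmetric solution of (17) satisfies

$$\rho^2(c\sigma^2+3s_1-s_2)=2s_1-4s_2. \tag{22}$$

On our path $S_{a,T}=o(\Lambda_T)$, because $V_{a,T}\le\Lambda_T$. So $s_1=s_2=0$ by Claim 2. The diagonal of $G$ is then $c\,(\sigma^2,\,\sigma^2+\kappa,\,\sigma^2,\,\sigma^2/3)$. Since $\operatorname{tr}G+c=1$, we have $c>0$. Now (22) gives $\rho=0$, and the last line of (21) gives $\kappa=\psi$. □

If $\tau_\varepsilon=\infty$, every term of (8) is bounded. Since $\alpha_1>0$ implies $\rho>0$, part 1) follows.

For part 2), let $\alpha_1=0$. Here and in Appendix C, abbreviate $\alpha:=\alpha_2$, $\gamma:=\gamma_2$, $y:=\tilde y_2$, and $\phi:=f_{d_2}(y)$. Extend $f$ by zero outside $\mathbb R_+^2$. Then $p=p_0+p_1$, where

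$$p_0(x):=\int_0^yf(x,v)\,dv,\qquad p_1(x):=\int_y^\infty f(x-\alpha(v-y),v)\,dv.$$

By (4), $\nu=\alpha p_1(\tilde y_1)/\phi>0$. Moreover,

$$\frac{\operatorname{Cov}(I_1,I_2)}{\operatorname{Var}I_2}=P[I_1=0\mid d_2\le y]-P[I_1=0\mid d_2>y].$$

Hence $\kappa=\psi$ is the following equation at $\xi=\tilde y_1$:

$$\alpha p_1(\xi)=\phi\int_0^\xi\Big(\frac{p_0(x)}\gamma-\frac{p_1(x)}{1-\gamma}\Big)dx. \tag{23}$$

Let $\hat p_0$ and $\hat p_1$ be the Laplace transforms of $p_0/\gamma$ and $p_1/(1-\gamma)$. Equation (23) holds for all $\xi>0$ if and only if $\hat p_1(s)=\hat p_0(s)\lambda/(\lambda+\alpha s)$ for all $s>0$. This is (9).

If (9) fails, then by continuity (23) fails at the $u$-quantile of $p$ for some rational $u$. Since $\alpha_1=0$, the record does not depend on $\gamma_1$. We may therefore apply Claim 3 to the model with $\gamma_1$ replaced by $u$. It shows that $\mathcal E_T$ is almost surely unbounded. □

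## APPENDIX C: PROOF OF THEOREM 1, PART 3)

Let $k(x\mid v):=f(x,v)/f_{d_2}(v)$. By Assumption 2, the functions $f_{d_2}$, $k$, and $p_0$ have Lipschitz logarithms on $\mathbb R_+$ or $\mathbb R_+^2$, and $k(x\mid y)\le Cp_0(x)$. By (23),

$$\alpha p_1'=\phi\Big(\frac{p_0}\gamma-\frac{p_1}{1-\gamma}\Big),\qquad p_1(0)=0. \tag{24}$$

It follows that $|p_1'|+|p_1''|+|p'|\le Cp$ almost everywhere on $\mathbb R_+$. In particular, $\log p$ is Lipschitz there, and $p(0)>0$.

We first rewrite the overflow in a symmetric form. Let $j_t:=\lceil\gamma(t-1)\rceil$. Then

$$(d_{2,t}-q_{2,t})^+=(d_{2,t}-d_{2,j_t:t})^+. \tag{25}$$

Indeed, if $d_{2,t}>q_{2,t}=d_{2,j_t:t-1}$, the new point does not change the $j_t$-th order statistic. Otherwise both sides vanish.

Let $r_t:=t^{-2/5}$, and let $\Pi_t$ be the projection onto the window $[y-r_t,y+r_t]$. We consider only $t$ large enough that $r_t<y/2$. Define

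$$\hat q_t:=\Pi_t(d_{2,j_t:t}),\qquad\hat Y_t:=d_{1,t}+\alpha(d_{2,t}-\hat q_t)^+.$$

*Claim 4:* $d_{TV}(\mathcal L(\hat Y_n,\hat Y_{n+1},\dots),\mathbf Q)=O(n^{-1/10})$.

*Proof:* All constants in this proof are deterministic. Let $\mathcal H_t$ be generated by the unordered multiset $\{\Pi_t(d_{2,s}):s\le t\}$ and by all first-choice demands after period $t$. Projections commute with order statistics, and the windows are nested. Hence $\hat q_s$ is $\mathcal H_t$-measurable for $s\ge t$, and $\hat Y_s$ is $\mathcal H_t$-measurable for $s>t$.

Fix $t$, and write $r:=r_t$ and $h:=\hat q_t-y$. Let $n_-,n_0,n_+$ be the fractions of $d_{2,1},\dots,d_{2,t}$ lying below, inside, and above the window. By exchangeability, given $\mathcal H_t$, the value $\Pi_t(d_{2,t})$ is uniform on the multiset. Given this value as well, $d_t$ has its original conditional law. So the conditional pdf of $\hat Y_t$ given $\mathcal H_t$ is

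$$\begin{aligned}g_t(x)={}&\frac{n_-}{F_{d_2}(y-r)}\int_0^{y-r}f(x,v)\,dv\\&+\frac1t\sum_{s\le t:\ |d_{2,s}-y|<r}k\big(x-\alpha(d_{2,s}-\hat q_t)^+\mid d_{2,s}\big)\\&+\frac{n_+}{1-F_{d_2}(y+r)}\int_{y+r}^\infty f(x-\alpha(v-\hat q_t),v)\,dv.\end{aligned} \tag{26}$$

The last integral is at most $p_1(x+\alpha h)$. The regularity bounds above therefore give $g_t\le Cp$ on every sample path.

Let $D$ be the empirical cdf of $d_{2,1},\dots,d_{2,t}$ minus $F_{d_2}$. By Bernstein's inequality on a grid of mesh $1/t$, with probability $1-O(t^{-2})$,

$$|D(y\pm r)|\le\phi r/2,\qquad\sup_{|v-y|\le r}|D(v)-D(y)|\le t^{-2/3}. \tag{27}$$

For the second bound, note that these increments have variance $O(r/t)=O(t^{-7/5})$.

On the event (27), for large $t$, the point $d_{2,j_t:t}$ lies in the window. The empirical cdf there equals $\gamma+O(1/t)$, so $D(\hat q_t)=-\phi h+O(r^2)$. Thus $D=-\phi h+O(t^{-2/3})$ throughout the window. Up to errors $O(t^{-2/3})$, we obtain

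$$\frac{n_-}{F_{d_2}(y-r)}=1-\frac{\phi h}\gamma,\qquad n_0=2\phi r,\qquad\frac{n_+}{1-F_{d_2}(y+r)}=1+\frac{\phi h}{1-\gamma}.$$

Let $x\ge2r$. The first integral in (26) is $p_0(x)-\phi r\,k(x\mid y)+O(r^2p(x))$. Each summand in the second line is $k(x\mid y)+O(rp(x))$. The last integral is

$$p_1(x+\alpha h)-\int_y^{y+r}f(x-\alpha(v-\hat q_t),v)\,dv=p_1(x)+\alpha hp_1'(x)-\phi r\,k(x\mid y)+O(r^2p(x)).$$

On substitution into (26), the terms in $r\,k(x\mid y)$ cancel, leaving

$$g_t=p+h\Big(\alpha p_1'-\frac{\phi p_0}\gamma+\frac{\phi p_1}{1-\gamma}\Big)+O(t^{-2/3}p).$$

The coefficient of $h$ is zero by (24).

For $0\le x<2r$, the first line of (26) is $p_0(x)+O(r)$. The other two lines and $p_1(x)$ are $O(r)$. Hence $g_t-p=O(r)$ on this interval, where $p$ is bounded away from zero. Using $g_t\le Cp$ off the event (27), we conclude that

$$E\int_0^\infty\frac{(g_t-p)^2}p\,dx=O(t^{-4/3}+r^3+t^{-2})=O(t^{-6/5}).$$

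Apply the chain rule for relative entropy in the order $T,T-1,\dots,n$. Since $\hat Y_{t+1},\dots,\hat Y_T$ are $\mathcal H_t$-measurable, convexity gives

$$\mathrm{KL}\big(\mathcal L(\hat Y_n,\dots,\hat Y_T)\,\big\|\,p^{\otimes(T-n+1)}\big)\le\sum_{t=n}^TE\,\mathrm{KL}(g_t\|p)\le\sum_{t=n}^TE\int\frac{(g_t-p)^2}p=O(n^{-1/5}).$$

The bound is uniform in $T$. Pinsker's inequality and $T\to\infty$ prove the claim. □

We now restore the carried inventory. Since $\rho=0$, almost every path is regular. By (13) and (14), $y_{2,t}-q_{2,t+1}=O^*(t^{-3/4})$. So, for large $t$,

$$y_{2,t+1}-q_{2,t+1}=(y_{2,t}-q_{2,t+1}-d_{2,t})^+\le t^{-2/3}I\{d_{2,t}\le t^{-2/3}\}.$$

The right side has mean $O(t^{-4/3})$, so it is almost surely summable. Also, $\hat q_t=d_{2,j_t:t}$ eventually, by (27) and the Borel–Cantelli lemma. With (25), this shows that

$$\Delta_t:=|(d_{2,t}-y_{2,t})^+-(d_{2,t}-\hat q_t)^+|$$

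is almost surely summable.

Condition on the whole sequence $(d_{2,t})$, which determines $(y_{2,t})$ because $\alpha_1=0$. Each of the sequences $(Y_t)$ and $(\hat Y_t)$ then has independent coordinates. Their pdfs are translates of $k(\cdot\mid d_{2,t})$, and the two translations differ by $\alpha\Delta_t$.

If $L$ is the Lipschitz constant of $\log f$, then $k(\cdot\mid v)$ has total variation at most $2L$ on $\mathbb R$, including its jump at zero. A translation by $s$ therefore changes it by at most $2L|s|$ in $L^1$. By dominated convergence,

$$d_{TV}\big(\mathcal L((Y_t)_{t\ge n}),\mathcal L((\hat Y_t)_{t\ge n})\big)\le E\min\Big\{1,\ L\sum_{t\ge n}\Delta_t\Big\}\to0.$$

Together with Claim 4, this proves the limit in part 3).

Finally, let $\mathbf Q[B]=0$. Let $B_n$ be the set of tails $(x_t)_{t\ge n}$ whose section of $B$ in the first $n-1$ coordinates has positive Lebesgue measure in $\mathbb R_+^{n-1}$. Since $p>0$, Fubini's theorem gives $\mathbf Q[B_n]=0$. Given $(d_{2,t})$ and $(Y_t)_{t\ge n}$, the vector $(Y_1,\dots,Y_{n-1})$ has a density. Therefore

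$$\mathbf P[B]\le P[(Y_t)_{t\ge n}\in B_n]\le d_{TV}\big(\mathcal L((Y_t)_{t\ge n}),\mathbf Q\big)\to0.$$

Thus $\mathbf P\ll\mathbf Q$. □

## APPENDIX D: PROOFS OF THEOREM 2 AND PROPOSITION 2

*The case $\rho<1/2$.* Almost every path is regular by Claim 1. By Claim 2, $S_{a,T}/\log T\to s_a$ and $V_{a,T}/\log T\to v_a$, where (21) holds with $c=1$.

Each $v_a$ is positive. Otherwise positive semidefiniteness would give $s_a=0$, contradicting the first line of (21). The first two lines also give

$$\langle A_1-A_2,A_1-A_2\rangle=(v_1-v_2)/2.$$

If this were zero, then $s_1=s_2$, and hence $v_1=3v_2$, which contradicts $v_1=v_2>0$. So $v_1>v_2$. Since $\sigma^2+3s_1-s_2=\frac32(v_1-v_2)$, equation (22) proves the first limit in (10).

Suppose that the rival is detectable. Take $u=\gamma_1$ if $\alpha_1>0$. If $\alpha_1=0$, then (9) fails by Theorem 1, and we take the rational $u$ found in Appendix B. The algebra in Claim 3 shows that $s_a\ne0$ for some $a$. Therefore

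$$\log\mathcal E_T\ge(2s_a^2/v_a+o(1))\log T.$$

This proves the upper bound in Theorem 2, part 1), for any $k'>v_a/(2s_a^2)$.

Since $\zeta_{2,t}=-(Z_t+U_t)/(\phi_1b_1)$, Claim 2 and (13) also give a deterministic $C$ such that, eventually,

$$\sum_{t\le T}e_{2,t}^2\le C\log T. \tag{28}$$

*The case $\rho>1/2$.* Put $\zeta_t^\pm:=\sqrt{b_2}\,\zeta_{1,t}\mp\sqrt{b_1}\,\zeta_{2,t}$. Suppose $z_t=O^*(t^{-\delta})$ with $\delta\in[1-\rho,1/2]$. Claim 1 provides this for $\delta=1-\rho$. By (14),

$$t(\zeta^\pm_{t+1}-\zeta^\pm_t)=-(1\mp\rho)\zeta_t^\pm+w_t^\pm+O^*(t^{-\theta}),$$

where $w_t^\pm$ are bounded martingale differences. Use the integrating factors

$$\pi_t^\pm:=\prod_{k=2}^{t-1}\Big(1-\frac{1\mp\rho}k\Big),$$

which are asymptotic to positive multiples of $t^{-1\pm\rho}$. Since $\delta':=\min\{1/2,2\delta\}>1-\rho$, summation by parts and (M2) give

$$\zeta_t^+=\Xi\,\pi_t^++O^*(t^{-\delta'}),\qquad\zeta_t^-=O^*(t^{-\delta'}),\qquad\Xi:=\lim_t\zeta_t^+/\pi_t^+.$$

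We show that $\Xi\ne0$ almost surely. If $\Xi=0$, then (13) lets us replace $\delta$ by $\delta'$, and after finitely many steps the path is regular. Take $(G,c)$ from Claim 2. Write $\zeta_t^+=lX_t$, where the row vector $l$ satisfies $lK=(\rho-1/2)l$. Then (17) gives

$$(2\rho-1)\,lGl^\top+c\,l\Sigma l^\top=0.$$

Here $l\Sigma l^\top=\operatorname{Var}(\sqrt{b_2}I_1/\phi_1-\sqrt{b_1}I_2/\phi_2)$. This variance is positive, since $(I_1,I_2)$ takes each of the values $(0,0)$ and $(1,0)$ with positive probability. So $c=0$. No two eigenvalues of $K$, equal or distinct, sum to zero, and hence (17) forces $G=0$. This contradicts $\operatorname{tr}G+c=1$.

It follows that

$$U_t\sim-\frac{\phi_1(1-\rho)}{2\sqrt{b_2}}\,\Xi\,\pi_t^+\sim\Xi'\,t^{\rho-1}$$

for some $\Xi'\ne0$. By (15), $A_{a,t}\sim\Xi't^{\rho-1}/(a+\rho-1)$. This proves the second limit in (10) and shows that $V_{1,T}$ has exact order $T^{2\rho-1}$. By (20), $\log\mathcal E_T\ge(1/2+o(1))V_{1,T}$, which gives the upper bound in Theorem 2, part 2). We also obtain

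$$\sum_{t\le T}e_{2,t}^2=O(T^{2\rho-1}). \tag{29}$$

*The lower bounds.* When the rival stocks $y$, firm 1's total demand has pdf

$$p^y(x)=\int_0^yf(x,v)\,dv+\int_0^{x/\alpha_2}f(x-\alpha_2s,\,y+s)\,ds,$$

which is positive for $x>0$. By Assumption 2, $|p^y(x)/p(x)-1|\le C|y-\tilde y_2|$ uniformly in $x$, for $y$ near $\tilde y_2$.

Let $J_t:=p^{y_{2,t}}(Y_t)/p(Y_t)$ and $L_T:=\prod_{t\le T}J_t$. Whenever $y_{2,t}$ is near $\tilde y_2$, we have $|J_t-1|\le C|e_{2,t}|$ and

$$E[J_t-1\mid\mathcal F_{t-1}]=\int\frac{(p^{y_{2,t}}-p)^2}p\le C^2e_{2,t}^2.$$

By $\log J_t\le J_t-1$ and (M3), almost surely,

$$\log L_T\le(C^2+1)\sum_{t\le T}e_{2,t}^2+O(1). \tag{30}$$

Successive conditioning gives $E[I\{\tau'_\varepsilon\le T\}/L_T]=\mathbf Q[\tau'_\varepsilon\le T]\le\varepsilon$. Hence

$$\mathbf P[\tau'_\varepsilon\le T]\le\sqrt\varepsilon+P\big[\log L_T>\tfrac12\log(1/\varepsilon)\big].$$

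If $\rho<1/2$, then by (28) and (30) the right side tends to zero for $T=\lfloor\varepsilon^{-k}\rfloor$ with $k$ small enough. If $\rho>1/2$, then by (29) and (30) it tends to zero for $T=o(n_\varepsilon)$. □
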